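# One Path Teaches the Whole Frontier: Why Superposition Emerges in Multi-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained with a chain of continuous thought (Coconut) on one correct path per graph can learn to hold many search branches at once. Existing explanations of this superposition analyze reduced models with idealized layers. We give an unconditional explanation for finite-precision causal softmax transformers of any constant depth, with arbitrary MLPs and width up to $n^\delta$. We study $n$-vertex graphs whose goals lie at the ends of long branches, presented with random vertex names and random edge order. For the first $n^{1-\varepsilon}$ thoughts, we prove that training on the correct path is statistically indistinguishable from training on a random branch. The statement covers the entire training trajectory of up to $n^\delta$ parameters, spread over all layers, for every gradient-based optimizer and every initialization. We also show that the Coconut loss equals a constant plus the KL divergence from the superposition of all branches, up to an exponentially small error. On balanced trees, every near-minimizer therefore holds the whole search frontier. We then use the same lower bound to prove that SGD reaches this superposition with polynomially many samples, for an attention layer with a fixed filter on top of an arbitrarily co-trained transformer. For polynomial width, the loss identity is equivalent to $\mathsf{LOGSPACE}\not\subseteq\mathsf{TC}^0$.

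## 1 Introduction

Chain of thought (CoT) lets a language model spread a computation over many decoding steps (Wei et al., 2022). Coconut (Hao et al., 2024) feeds back hidden vectors in place of sampled tokens. Zhu et al. (2025a) showed that one such vector can store a set of vertices, so that a two-layer transformer can run breadth-first search (BFS) in superposition.

Their experiments also raised a puzzle. Coconut is supervised with a single correct path, and its targets never include the other branches. Yet it converges to a search strategy similar to that of Coconut-BFS, a variant supervised with a uniformly random frontier vertex. They left an explanation through training dynamics as an open problem (Zhu et al., 2025a, Section 5.4).

Zhu et al. (2025b) took the first step. They assumed a perfect first layer, an ideal previous thought, and linear attention governed by one scalar. They showed that this scalar stays bounded under a degree condition, which keeps several branches alive. Trained transformers satisfy none of these assumptions exactly, so we ask:

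> *Why does supervision with one path produce superposition in a multi-layer softmax transformer whose layers are all trained?*

Our answer is that the model cannot tell which branch is correct, and that its gradients cannot tell either. To the optimizer, the correct path then looks like a random sample from the frontier. We prove this for narrow transformers on graphs with long branches.

1. **The two training processes coincide** (Theorem 2). Training on the correct path and training on a random branch give the same distribution over trajectories, up to an exponentially small distance. This covers SGD and Adam, with backpropagation through all thoughts.
2. **Superposition is the optimum** (Theorem 3). At every parameter value, the excess Coconut loss is the KL divergence from the superposition, up to a negligible error.
3. **SGD reaches superposition** (Theorem 4). The attention matrix is unconstrained, the thoughts are self-generated, and the backbone underneath may be trained by any rule.

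All three rest on an average-case lower bound for lookahead (Theorem 1), which uses no complexity assumption. Proposition 1 shows that removing the width restriction requires a separation of complexity classes.

### 1.1 Related works

**Reasoning by superposition.** The closest works are Zhu et al. (2025a,b). Gozeten et al. (2025) and Gu and Fu (2026) study losses whose targets already contain many branches. Our results show that a single path supplies such a target implicitly. Rizvi-Martel et al. (2026) observe superposition in models trained from scratch, but not in models that find a shortcut to the answer, which is consistent with our explanation. Dinh and Pham (2026) study interference in equal-weight sums of non-orthogonal embeddings. Our constructions cancel interference inside the frontier using set encodings adapted from Sanford et al. (2023).

**Hardness of planning.** Bachmann and Nagarajan (2024) introduced the path-star task and observed that teacher forcing fails on its first step. Hu et al. (2024) related this failure to learning parities. Comparing true labels with random labels along a training run goes back at least to Abbe and Sandon (2020). Abbe et al. (2024) prove hardness of a three-cycle task for noisy gradient descent, using a permutation symmetry of the network. We assume no symmetry of the network, and Theorem 2(i) needs no gradient noise.

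**Lower bounds for transformers.** Chen et al. (2024) proved the first unconditional lower bound for multi-layer decoders, on a worst-case composition task. We borrow their communication view and their use of blocks of rapidly decreasing size. We combine these with the Cauchy–Schwarz method of Babai et al. (1992), and with an encoding of formulas by permutations in the spirit of Barrington (1989). Our application requires a bound that holds for random edge order, has exponentially small error, survives nearly linearly many thoughts, and covers gradients.

**Learning to search.** Ma and Sojoudi (2026) analyze how depth-first search is learned with discrete CoT. Our convergence proof uses online gradient descent (Zinkevich, 2003) on the learner's own states, as in Ross et al. (2011), together with the early-update rule of Collins and Roark (2004).

## 2 Problem Formulation

**Basic notations.** We write $[n]=\{1,\dots,n\}$, and use $\mathrm{TV}$, $\mathrm{KL}$ and $H$ for total variation distance, KL divergence and entropy. Logarithms are natural unless a base is given. Matrix norms are Frobenius norms. Let $\mathbb D_b$ be the set of multiples of $2^{-b}$ in $[-2^b,2^b]$.

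**Graphs and demonstrations.** Fix a directed graph $\mathcal G$ with $n$ vertices, $m$ edges and a root $r$. It contains $k\ge3$ vertex-disjoint *arms*. An arm is a directed path with $2\ell$ edges whose first vertex is reachable from $r$ and whose other vertices touch no further edges. The last vertex of an arm is its *goal*. We also fix an unreachable vertex. The rest of $\mathcal G$ is arbitrary.

For each $j\in[k]$, fix a demonstration path $p^j=(p^j_0,p^j_1,\dots)$ from $r$ to goal $j$. The *superposition at step $c$* is the distribution
$$\rho_c(v)=\tfrac1k\,\big|\{j:p^j_c=v\}\big|.$$

We call $\mathcal G$ *balanced* if the component of $r$ is an out-tree whose leaves are the goals, and in which vertices of equal depth have equally many children. Then $\rho_c$ is uniform on the BFS frontier $F_c$, the set of vertices of depth $c$. We write $D$ for the depth of this tree. The path-star graph is an example.

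**Prompt format.** An instance is drawn by naming the vertices with a uniformly random bijection to $[n]$, listing the edges in uniformly random order, and choosing $J$ uniformly from $[k]$. We identify vertices with their names. As in Zhu et al. (2025a,b), the prompt is
$$\texttt{<s>}\ \ \texttt s_1\,\texttt t_1\,\texttt{<e>}\ \cdots\ \texttt s_m\,\texttt t_m\,\texttt{<e>}\ \ \texttt{<Q>}\,\texttt c_1\,\texttt c_2\,\texttt{<R>}\,r.$$
The candidates $\texttt c_1,\texttt c_2$ are goal $J$ and the unreachable vertex, in random order. We call the last five tokens the *question*.

**Transformers and continuous thoughts.** A layer of width $d$ and precision $b$ updates hidden states $h_i\in\mathbb D_b^d$ by
$$a_i=\sum_{j\le i}\psi_{ij}(h_i,h_j;\theta),\qquad h_i'=\phi_i(h_i,a_i;\theta),\tag{1}$$
where $\psi_{ij}$ and $\phi_i$ are arbitrary maps into $\mathbb D_b^d$.

For softmax attention, $\psi$ lists the rounded numerator and denominator terms of all heads. The map $\phi$ divides them and applies the residual connection, normalization and MLP. Any positional encoding is allowed. A layer may also take a coordinatewise maximum in place of the sum, with no gradient through the maximum. Subtracting the largest attention score thus costs one extra layer.

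The thought $[\texttt t_c]$ is the last-layer state at the last position after $c-1$ thoughts have been appended. Tokens and thoughts enter through an arbitrary position-wise input map. An output map, such as the unembedding matrix, turns $[\texttt t_c]$ into logits $\xi_c\in\mathbb D_b^n$. We write $\hat\rho_c=\mathsf{SoftMax}(\xi_c)$ for the distribution that the thought represents.

Gradients are defined as follows. The Jacobian of each local map is evaluated at its stored arguments and rounded to $\mathbb D_b$. The chain rule is then applied exactly, through all layers and all thoughts.

**Loss functions.** Let $J'$ be uniform on $[k]$ and independent of the instance. At step $c$ we compare two losses:
$$\textbf{Coconut:}\ \ -\log\hat\rho_c(p^J_c),\qquad\qquad\textbf{Random branch:}\ \ -\log\hat\rho_c(p^{J'}_c).$$
Let $\mathcal L_c(\theta)$ be the expected Coconut loss. On balanced graphs, the random-branch loss is the Coconut-BFS supervision of Zhu et al. (2025a). Zhu et al. (2025b) use that name for a different loss.

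**Assumption 1 (Narrow model, long arms).** Fix a number of layers $L\ge1$ and $\varepsilon\in(0,1)$. Let $\delta=\delta(L,\varepsilon)>0$ be the constant defined in Appendix A.3. Unless stated otherwise, $n$ is sufficiently large and
$$d,b\le n^\delta,\qquad \ell\ge n^{1-\delta},\qquad m\le n^{1+\delta}.$$
We consider the first $T\le n^{1-\varepsilon}$ thoughts, and put
$$\eta=\exp(-n^{1-\varepsilon/2}),\qquad\zeta=\exp(-n^{1-\varepsilon}).$$
The assumption implies $k\le n^\delta$ and $T\le\ell$.

### 2.1 Lookahead and superposition

A model that knows $J$ should put all its mass on $p^J_c$. A model with no information about $J$ minimizes cross-entropy by outputting $\rho_c$. Whether the loss rewards superposition therefore depends on whether the model can look ahead to the end of an arm.

Hardness of lookahead for the forward pass does not by itself control training. The backward pass sends information against the causal mask, so a gradient could reveal something that the forward pass cannot compute. However, the same gradient can be obtained by *forward-mode* differentiation, which is again a causal computation with the same number of layers. A lower bound for a sufficiently general class of causal computations therefore covers everything the optimizer sees.

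## 3 Analysis of Lookahead

We first define that class. A commutative monoid is a set with an associative, commutative operation $\oplus$ and an identity. Examples are modular sums, maxima, and merging lists while keeping the $k$ largest entries.

**Definition 1 (Reader).** An *$(L,B,q)$-reader* acts on a list of $m$ edges. Cell $i$ starts with state $s_i^0$ equal to the $i$-th edge. In round $t=1,\dots,L$, it appends the value
$$\bigoplus_{j<i}f^t_{ij}\big(s_i^{t-1},s_j^{t-1}\big)$$
to its state. An observer with unlimited computing power then asks $q$ adaptive queries. A query specifies functions $g_1,\dots,g_m$ and is answered by $\bigoplus_j g_j(s^L_j)$. All functions are arbitrary. Each round and each query uses a commutative monoid with at most $2^B$ elements. The output is any function of the answers.

**Lemma 1 (Readers compute thoughts and gradients).** *Fix a transformer, its parameters $\theta$, a set of at most $n^\delta$ coordinates of $\theta$, and the question. Some $(L,n^{4\delta},L(T+5))$-reader outputs the first $T$ thoughts, their logits, and the derivatives of these logits with respect to the chosen coordinates.*

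Let $\nu$ consist of the question, the name of the correct candidate, and the names of all vertices other than the last $\ell$ vertices of each arm. It is independent of $J$, and it determines $p^j_c$ for all $j\in[k]$ and $c\le T$.

**Theorem 1 (The correct branch is invisible).** *For every value of $\nu$, every $(L,n^{4\delta},n^{1-\varepsilon+\delta})$-reader and all $j,j'\in[k]$, the laws of the output given $(\nu,J=j)$ and given $(\nu,J=j')$ are within $\eta$ in total variation.*

*Consequently, if for each $\nu$ and $j$ the quantity $Y(j)$ is the output of such a reader, then*
$$\mathrm{TV}\big(Y(J),Y(J')\big)\le\eta.\tag{2}$$

Both proofs are in Appendix A. The idea is that a random edge order contains, with overwhelming probability, a hidden formula over $\mathbb F_3$ with $L+2$ levels. Its value decides which arm leads to which goal. Higher levels of the formula lie in later and much shorter parts of the prompt. Each application of Cauchy–Schwarz removes one level of the formula and one round of the reader.

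**Remark 1.** The proof rotates three arms because exchanging two can be detected. For two disjoint paths with fixed endpoint names, the exchange flips the parity of the total number of inversions in the source list and the target list. One round and one query compute this parity.

## 4 Analysis of the Training Dynamics

An *optimizer* is any randomized rule that uses its past observations to choose parameters $\theta$ and stage weights $w\in[0,1]^T$. It then observes the value and the gradient of the $w$-weighted sum of the step losses on a fresh instance. This includes every initialization, batch size and curriculum, as well as momentum, clipping and adaptive preconditioning. Its *trajectory* is the list of all its choices and observations.

**Theorem 2 (Single-path training is random-branch training).** *Run any optimizer for at most $\exp(n^{1-\varepsilon})$ steps. Its trajectories under the Coconut loss and under the random-branch loss are within $\zeta$ in total variation in each of the following settings.*

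*(i) At most $n^\delta$ parameters are trained. They may lie in any layers, and any number of further parameters, such as an embedding table, may be frozen.*

*(ii) Any polynomial number of parameters is trained, and each observation is replaced by the population gradient plus independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\ge\zeta$.*

Every probe, attention map or intervention therefore has essentially the same distribution of outcomes on the two trained models. In this regime, the similarity that Zhu et al. (2025a) observed between Coconut and Coconut-BFS is forced.

The next theorem identifies what both processes optimize. It places no limit on the number of parameters.

**Theorem 3 (The Coconut loss measures the distance to superposition).**

*(i) For every transformer, every $\theta$ and every $c\le T$,*
$$\Big|\mathcal L_c(\theta)-H(\rho_c)-\mathbb E\,\mathrm{KL}(\rho_c\,\|\,\hat\rho_c)\Big|\le\zeta.\tag{3}$$

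*(ii) Let $\mathcal G$ be balanced and $b\ge5k\log_2n$. One two-layer softmax transformer of width $O(k)$ has $\mathcal L_c\le H(\rho_c)+ne^{-b}$ for all $c$. Hence, in any class that satisfies Assumption 1 and contains this transformer, every model whose loss at step $c\le T$ is within $\gamma$ of optimal satisfies*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Unif}(F_c)\,\|\,\hat\rho_c\big)\le\gamma+ne^{-b}+\zeta.$$

By (3), every decrease of the loss is an equal decrease of the divergence from superposition, up to $2\zeta$. The identity also specifies the target weights on unbalanced graphs: a vertex is weighted by the fraction of demonstrations that visit it at step $c$. Bounded attention logits are not needed, since the transformer in (ii) has saturated attention.

**Remark 2.** Some limit on $T$ is necessary. On a balanced graph, a model can walk backward from both candidates while it searches forward. It then knows $p^J_c$ once $c\ge D/2$, and (3) fails. Since $D\le n$, the range $T\le n^{1-\varepsilon}$ is optimal up to a factor $n^\varepsilon$.

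The limit on the width reflects a barrier in circuit complexity. Let $\mathsf{TC}^0$ be the class of non-uniform threshold circuits of constant depth and polynomial size. Call a family of transformers *wide* if it has constant depth, polynomial width, precision $O(\log n)$, and local maps in $\mathsf{TC}^0$. This is the usual log-precision setting (Merrill and Sabharwal, 2023).

**Proposition 1 (Polynomial width).** *Let $\mathcal G$ be the path-star with three equal arms, together with one isolated vertex. The following are equivalent.*

*(a) $\mathsf{LOGSPACE}\not\subseteq\mathsf{TC}^0$.*

*(b) For every wide family and all constants $c\ge1$ and $a>0$, the left side of (3) is at most $n^{-a}$ for infinitely many arm lengths.*

The proofs for this section are in Appendix B.

## 5 Analysis of Convergence

Theorems 2 and 3 do not say that a particular optimizer succeeds. We now prove that SGD does, for one attention layer placed on an arbitrary transformer. Throughout this section $\mathcal G$ is balanced.

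**The forward pass.** Fix unit vectors $\mathsf E(v)\in\mathbb R^{d_0}$ with $|\langle\mathsf E(u),\mathsf E(v)\rangle|\le1/(4k)$ for $u\ne v$. Normalized random sign vectors achieve this with $d_0=O(k^2\log n)$. For a set $S$ of at most $k$ vertices, define
$$g(S)=\sum_{v\in S}a_v\mathsf E(v)\quad\text{by the conditions}\quad\langle g(S),\mathsf E(v)\rangle=1\ \ (v\in S).$$
All coefficients lie in $[2/3,4/3]$. For orthonormal embeddings they all equal one.

The model starts from $S_0=\{r\}$ and uses the thoughts $[\texttt t_c]=g(S_c)$. A *backbone*, which is any transformer satisfying Assumption 1, reads the prompt and the thoughts so far. It outputs a vector $y_e$ at each edge token and a vector $y_c$ at the current position, all of norm at most one. With $\mathrm{src}(e)$ denoting the source of edge $e$, the top layer computes attention weights
$$A_c(e)\ \propto\ \exp\!\Big(\big(g(S_c),\,y_c\big)^{\!\top}\,W\,\big(\mathsf E(\mathrm{src}(e)),\,y_e\big)\Big).$$

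A fixed filter plays the role of the threshold MLP of Zhu et al. (2025a). Among the $k$ heaviest edges, with ties broken by position, it keeps those with at least half the largest weight. Their targets form $S_{c+1}$. Depending on $W$ and the backbone, the model may follow one branch, follow all branches, or leave the reachable set.

**Training.** A step $c\in\{0,\dots,T-1\}$ is *scored* if $p^J_i\in S_i$ for all $i\le c$. The loss on an instance is
$$f(W)=-\sum_{c\text{ scored}}\log A_c\big(p^J_c\to p^J_{c+1}\big).$$
We run SGD on $M$ fresh instances from $W=0$, with step size $1/(4T\sqrt{kM})$. The sets $S_c$ are piecewise constant in $W$ and are held fixed when differentiating. Between instances, the backbone may be changed by any rule that depends on the past.

**Theorem 4 (SGD reaches superposition).** *Let $M\le\exp(n^{1-\varepsilon})$, and take the model at a uniformly random training step. On a fresh instance, it satisfies $[\texttt t_c]=g(F_c)$ for all $c\le T$, except with probability*
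$$\Delta=O\big(k^4\,T^2\,d_0\log^2(nM)\,M^{-1/4}\big).$$

Here the lower bound is what yields convergence. A regret bound shows only that SGD predicts the demonstration nearly as well as BFS does. A model could achieve this by guessing well on some instances and dropping branches on others. Theorem 1 rules out the good guesses, so the model cannot afford to drop branches.

**Corollary 1 (Solving the whole task).** *Suppose that the backbone outputs zero and that $|F_{T-1}|=k$. Run the trained model for $D$ steps, and return the candidate whose embedding has the larger inner product with the last thought. The answer is wrong with probability at most $D\Delta$. On the path-star, it suffices to train with $T=2$.*

The proofs are in Appendix C.

## 6 Conclusions

When a transformer cannot look ahead, one correct path acts as a random sample from the search frontier. We proved this for the loss, for its gradients and for whole training runs of multi-layer softmax transformers. We then used it to show that SGD reaches superposition.

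The unconditional results are asymptotic. They require arms much longer than the model is wide, and our $\delta$ decays exponentially with the depth. They therefore do not cover the short paths of existing experiments, where partial lookahead is possible. Theorem 4 also keeps its filter fixed. Extending the equivalence to short paths, and proving convergence when the filter is learned, remain open.

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 1

Let a dot denote the Jacobian with respect to the $P\le n^\delta$ chosen coordinates. The chain rule for (1) reads
$$\dot a_i=\Big(\sum_{j\le i}\partial_1\psi_{ij}\Big)\dot h_i+\sum_{j\le i}\big(\partial_2\psi_{ij}\,\dot h_j+\partial_\theta\psi_{ij}\big),\qquad
\dot h_i'=\partial_1\phi_i\,\dot h_i+\partial_2\phi_i\,\dot a_i+\partial_\theta\phi_i.\tag{4}$$
Since the chain rule is applied exactly, this recursion gives the same derivatives as backpropagation.

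At positions in the edge list, the recursion has depth $L$. All its entries there are thus multiples of $2^{-b'}$ of magnitude at most $2^{b'}$, where $b'=O(L(b+\log n))$. Their sums can be computed without overflow in a cyclic group of order $2^{O(b')}$.

Cell $i$ simulates the three tokens of edge $i$. In round $t$ it receives, for each of these tokens, the contributions of earlier cells to the sums in (1) and (4) at layer $t$. It adds the contributions of its own tokens and of $\texttt{<s>}$, whose states are constants. After round $t$ it therefore knows $h$ and $\dot h$ for its tokens at all layers up to $t$. A maximum layer is simulated with the maximum monoid.

The observer simulates the question tokens and the thoughts in order. For position $i$ and each layer, one query returns the contributions of the edge list to
$$\sum_j\psi_{ij},\qquad\sum_j\partial_1\psi_{ij},\qquad\sum_j\big(\partial_2\psi_{ij}\,\dot h_j+\partial_\theta\psi_{ij}\big).$$
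These summands depend on $h_i$ but not on $\dot h_i$, so their bit length does not grow with the number of thoughts. The observer completes (1) and (4) exactly and applies the input and output maps.

There are at most $L(T+5)$ queries. Every message has $O(d(d+P)b')\le n^{4\delta}$ bits. ∎

### A.2 Rotating three paths

Consider a graph with $m$ edges that contains three vertex-disjoint directed paths, indexed by $\mathbb F_3$. Each path has $\ell$ edges, and its interior vertices touch no other edges. Fix the names of all vertices except these interior vertices, and assign the remaining names uniformly at random. For $z\in\mathbb F_3$, redirect the last edge of each path $a$ to the endpoint of path $a+z$. Let $\mathcal D_z$ be the law of the resulting edge list in uniformly random order.

**Lemma 2.** *Let $B\ge1$, $K=L+2$, $C=1536\,KL\,4^K$ and $R=CBm/\ell$. For every $(L,B,q)$-reader and all $z,z'\in\mathbb F_3$, the laws of its output under $\mathcal D_z$ and $\mathcal D_{z'}$ are within*
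$$C\,4^{qB}\exp(-\ell/R^C)$$
*in total variation.*

*Proof.* We may assume $\ell\ge R^C$, since otherwise the bound exceeds one.

**Step 1: a nested pattern in the random order.** Generate the order by sorting independent uniform timestamps in $[0,1]$. Put
$$\lambda_1=\tfrac12,\qquad\lambda_{j+1}=\lambda_j^3/R.$$
Then $\lambda_K^3\ge R^{-3^{K+1}}$, and so
$$\lambda_K^3\,\ell/(256K)\ge\ell/R^C\ge1.\tag{5}$$

Split $[0,1]$ into consecutive intervals $I_1,\dots,I_K$, where $I_j$ has length $\lambda_j$ for $j\ge2$. The interval $I_1$ has length at least $\lambda_1$. *Block $j$* consists of the $m_j$ cells with timestamps in $I_j$.

*Column $i$* consists of the $i$-th edges of the three paths. It has *type $j$* if all three of its timestamps lie in $I_j$, and type $0$ if there is no such $j$. The types are independent, and type $j\ge1$ has probability at least $\lambda_j^3$.

Let $N_j$ be the largest power of two that is at most $\lambda_j^3\ell/(8K)$. Define words, with exponents denoting repetition, by
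$$w_1=1,\qquad w_j=j\ (w_{j-1})^{N_{j-1}/N_j}\ j,\qquad w=(w_K)^{N_K}.$$
The word $w$ describes a forest with levels $V_1,\dots,V_K$, where $|V_j|=N_j$. Each leaf owns one letter $1$. Each node of level $j\ge2$ owns the two letters $j$ that enclose its children.

Call the timestamps *good* if $w$ is a subsequence of the sequence of types and $m_j\le2\lambda_jm$ for all $j\ge2$.

To bound the probability of failure, embed $w$ greedily into an infinite independent sequence of types. The number of columns used is a sum of independent geometric variables, with total mean at most $\sum_j2N_j/\lambda_j^3\le\ell/4$. Put $u=\lambda_K^3/2$. A geometric variable $G$ with success probability $\pi\ge2u$ satisfies
$$\mathbb E e^{uG}\le(1-u/\pi)^{-1}\le e^{2u/\pi}.$$
So more than $\ell$ columns are needed with probability at most $e^{-u\ell/2}$. A Chernoff bound gives $\Pr[m_j>2\lambda_jm]\le e^{-\lambda_jm/3}$. By (5),
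$$\Pr[\text{not good}]\le K\exp(-\ell/R^C).\tag{6}$$

Put $\kappa_j=4^{j-K}N_j$. For good timestamps and $j\ge2$, we have $\kappa_j\le N_j\le m_j$ and
$$\kappa_{j-1}\ \ge\ \frac{\lambda_{j-1}^3\ell}{16K4^K}\ =\ \frac{CB\lambda_jm}{16K4^K}\ \ge\ 48LBm_j.\tag{7}$$

**Step 2: a formula hidden in the paths.** Label the path vertices $(i,a)$, with $0\le i\le\ell$ and $a\in\mathbb F_3$. Given permutations $\sigma_1,\dots,\sigma_\ell$ of $\mathbb F_3$, rewire the edge that leaves $(i-1,a)$ so that it enters $(i,\sigma_i(a))$. The edge keeps its timestamp.

Suppose that $w$ embeds. Draw independent uniform variables $x_v\in\mathbb F_3$ for the leaves and $x_v\in\{\pm1\}$ for the other nodes. Use $\sigma(a)=a+x_v$ in the column of a leaf $v$, and $\sigma(a)=x_va$ in both columns of any other node $v$. Use the identity in all remaining columns. Define
$$\mathrm{val}(v)=x_v\ \text{ for a leaf},\qquad\mathrm{val}(v)=x_v\sum_{v'\text{ child of }v}\mathrm{val}(v')\ \text{ otherwise}.$$
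Since $x_v(x_va+y)=a+x_vy$, the columns of the subtree of $v$ compose to translation by $\mathrm{val}(v)$. All columns together compose to translation by
$$Z=\sum_{v\in V_K}\mathrm{val}(v).$$
Each leaf enters $Z$ with coefficient $\pm1$, so $Z$ is uniform. If $w$ does not embed, draw $Z$ uniformly and put the translation by $Z$ in the last column.

We claim that, given $Z=z$, the edge list has law $\mathcal D_z$. Condition on the types and on all the $\sigma_i$. Relabel the interior vertices and the edges by following the three rewired paths from their starts. This turns the graph into the one that defines $\mathcal D_z$. The relabelling permutes the interior names, and it permutes timestamps within columns. Both operations preserve the conditional law of names and timestamps. As $Z$ is independent of the types, the claim follows.

From now on, fix all names and good timestamps, in the original labelling. The variables $x_v$ remain independent and uniform. Write $x_j=(x_v)_{v\in V_j}$. The initial states of block $j$ depend only on $x_j$. By causality, all states of block $j$ depend only on $x_{\le j}$.

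**Step 3: removing one level and one round.** Let $S_j^t$ denote the states of block $j$ after round $t$, and let $S_1^{-1}$ be a constant. With $\omega=e^{2\pi\mathrm i/3}$ and $\gamma\in\mathbb F_3^{V_j}$, put
$$\chi_\gamma=\omega^{\sum_{v\in V_j}\gamma_v\mathrm{val}(v)}.$$
We prove the following by induction on $j$. If $\gamma$ has at least $\kappa_j$ nonzero entries, then for all $[0,1]$-valued functions $\alpha$ and $\beta$,
$$\Big|\mathbb E\big[\chi_\gamma\,\alpha(x_{<j})\,\beta(S_j^{j-2})\big]\Big|\le2e^{-\kappa_j/16}.\tag{8}$$

For $j=1$, both functions are constant and $\mathbb E\chi_\gamma=0$.

Let $j\ge2$. Consider the transcript $\tau$ that records two partial aggregates for each cell of block $j$ and each round $t\le j-2$. One is taken over blocks $1,\dots,j-2$, and the other over block $j-1$. There are at most $4^{LBm_j}$ transcripts. The pair $(x_j,\tau)$ determines the states of block $j$ in all these rounds.

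Fix $x_j$ and a candidate $\tau$, and compute the states that they imply. By induction on the rounds, $\tau$ is the true transcript exactly when each recorded aggregate is correct for these implied states. For aggregates of the first kind, this is a condition on $x_{<j-1}$. For the second kind, it is a condition on $S_{j-1}^{j-3}$. So, for fixed $x_j$, the function $\beta(S_j^{j-2})$ is a sum of at most $4^{LBm_j}$ products
$$\alpha'(x_{<j-1})\,\beta'(S_{j-1}^{j-3})\tag{9}$$
of $[0,1]$-valued functions. For $j=2$, the transcript is empty and there is one constant term.

Let $x'_j$ be an independent copy of $x_j$. By Cauchy–Schwarz over $x_{<j}$, the square of the left side of (8) is at most
$$\mathbb E_{x_j,x_j'}\Big|\mathbb E_{x_{<j}}\Big[\chi_{\gamma'}\ \beta\big(S_j^{j-2}(x_{<j},x_j)\big)\,\beta\big(S_j^{j-2}(x_{<j},x'_j)\big)\Big]\Big|,\tag{10}$$
where $\gamma'\in\mathbb F_3^{V_{j-1}}$ equals $\gamma_v(x_v-x'_v)$ on every child of $v$.

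By Hoeffding's inequality, except with probability $e^{-\kappa_j/8}$, at least $\kappa_j/4$ nodes $v$ have $\gamma_v\neq0$ and $x_v\ne x_v'$. In that case $\gamma'$ has at least $(\kappa_j/4)N_{j-1}/N_j=\kappa_{j-1}$ nonzero entries.

The product of the two copies of $\beta$ is a sum of at most $16^{LBm_j}$ terms of the form (9). By the induction hypothesis and (7), the expression (10) is at most
$$e^{-\kappa_j/8}+16^{LBm_j}\cdot2e^{-3LBm_j}\le3e^{-\kappa_j/8}.$$
Here we used $3-\log16>1/8$ and $\kappa_j\le m_j$. Taking square roots proves (8).

**Step 4: the observer.** Split each answer into its partial aggregates over block $K$ and over the earlier blocks. The resulting transcript $\Pi$ takes at most $4^{qB}$ values and determines the output.

A fixed value $\tau$ fixes all queries. Since $L=K-2$, the indicator of $\Pi=\tau$ has the form $\alpha(x_{<K})\beta(S_K^{K-2})$. Applying (8) to $\gamma=\pm(1,\dots,1)$ gives
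$$\big|\mathbb E[\omega^{\pm Z}\mathbf 1\{\Pi=\tau\}]\big|\le2e^{-N_K/16}.$$
Fourier inversion on $\mathbb F_3$ now yields
$$\big|\Pr[\Pi=\tau\mid Z=z]-\Pr[\Pi=\tau]\big|\le4e^{-N_K/16}.$$
So the laws of $\Pi$ given $Z=z$ and given $Z=z'$ are within $4\cdot4^{qB}e^{-N_K/16}$. By (5), $N_K/16\ge\ell/R^C$. Averaging over names and timestamps, which are independent of $Z$, and adding (6) completes the proof. ∎

### A.3 Proof of Theorem 1

Set $\delta=\varepsilon/(20C)$, with $C$ as in Lemma 2. For $j\ne j'$, choose a third arm $j''$, and consider the last $\ell$ edges of these three arms.

Given $\nu$ and $J=j$, condition further on all names outside the interiors of these three paths. The edge list then has law $\mathcal D_0$. Cyclically permute the names of the three goals so that the correct candidate moves to arm $j'$. This is a bijection between the equally likely further conditionings for $J=j$ and those for $J=j'$. It changes the law of the edge list to $\mathcal D_z$ for some $z$, so Lemma 2 applies.

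For large $n$ we have $R\le n^{7\delta}$. Hence $\ell/R^C\ge n^{1-0.4\varepsilon}$, while $qB\le n^{1-0.75\varepsilon}$. The bound of Lemma 2 is therefore at most $\eta$.

For (2), recall that $\nu$ is independent of $J$. The law of $Y(J)$ is the average over $\nu,j$ of the law of $Y(j)$ given $(\nu,J=j)$. The law of $Y(J')$ is the average over $\nu,j,j'$ of the law of $Y(j)$ given $(\nu,J=j')$. Convexity of total variation gives (2). ∎

## B Missing Proofs for Section 4

### B.1 Proof of Theorem 2

**(i)** Couple the two runs, and suppose that they agree so far. They can then choose the same $\theta$ and $w$. Let $Y(j)$ be the loss and gradient on the next instance when $p^j$ is used as the demonstration. The labels $p^j_1,\dots,p^j_T$ are determined by $\nu$. By Lemma 1, $Y(j)$ is thus the output of a reader covered by Theorem 1.

The two runs observe $Y(J)$ and $Y(J')$. By (2), these can be coupled to agree except with probability $\eta$. A union bound over the steps gives distance at most $\exp(n^{1-\varepsilon})\eta\le\zeta$.

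**(ii)** Apply Lemma 1 and (2) to one coordinate of the gradient at a time. The recursion (4) has depth $O(LT)$ in the full computation. Each level increases a bound on the entries by a factor of at most $(n2^b)^{O(1)}$. So each coordinate has magnitude at most $U=\exp(n^{1-\varepsilon+2\delta})$, and its two expectations differ by at most $2U\eta$.

Two Gaussians with covariance $\sigma^2I$ and means $\mu,\mu'$ are within $\|\mu-\mu'\|/\sigma$ in total variation. With $P=\mathrm{poly}(n)$ parameters, the coupling above gives distance at most
$$\exp(n^{1-\varepsilon})\cdot2\sqrt P\,U\eta/\sigma\le\zeta,$$
because $2\delta<\varepsilon/2$. ∎

### B.2 Proof of Theorem 3

**(i)** By Lemma 1, $Y(j)=-\log\hat\rho_c(p_c^j)$ is the output of a reader. It lies in $[0,2^{b+1}+\log n]$. We have
$$\mathbb EY(J)=\mathcal L_c(\theta),\qquad\mathbb EY(J')=H(\rho_c)+\mathbb E\,\mathrm{KL}(\rho_c\|\hat\rho_c).$$
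By (2), these differ by at most $(2^{b+1}+\log n)\eta\le\zeta$.

**(ii)** Embed the name $v\in[n]$ as $\mathsf M(v)=(1,v,\dots,v^{2k})$. Let $\Lambda=b+1$, so that $e^{-\Lambda}$ rounds to zero in $\mathbb D_b$. For a set $S$ of at most $k$ names, let $h(S)$ be the coefficient vector of the polynomial $-\Lambda\prod_{u\in S}(X-u)^2$. Then $\langle h(S),\mathsf M(v)\rangle$ equals zero for $v\in S$ and is at most $-\Lambda$ otherwise. All coefficients and values are integers of magnitude at most $\Lambda(n+1)^{2k}\le2^b$.

The first layer uses positional attention to copy the embedding of each source to the target token after it. Its position-wise map converts the final root token to $h(\{r\})$ and leaves thoughts unchanged.

In the second layer, the query $h(F_c)$ gives the target token of edge $e$ the score $\langle h(F_c),\mathsf M(\mathrm{src}(e))\rangle$. A flag coordinate gives all other positions the score $-\Lambda$. After rounding, the head returns the average of $\mathsf M(v)$ over $v\in F_{c+1}$.

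This average determines $F_{c+1}$, because any $2k$ distinct vectors $\mathsf M(v)$ are linearly independent. The position-wise map outputs $h(F_{c+1})$.

With logits $\xi_c(v)=\langle h(F_c),\mathsf M(v)\rangle$, the loss on every instance is at most
$$\log\big(|F_c|+ne^{-\Lambda}\big)\le H(\rho_c)+ne^{-b}.$$
Combining this with (i) proves the last claim. ∎

### B.3 Proof of Proposition 1

We use the following result of Etessami (1997). Given a directed path by its successor relation, and two distinct vertices $u,v$ on it, deciding whether $u$ precedes $v$ is $\mathsf{LOGSPACE}$-complete under first-order reductions.

Suppose that (b) fails for some family and some $c,a$. Iterated addition is in $\mathsf{TC}^0$ and $c$ is constant, so $\xi_c$ is computable in $\mathsf{TC}^0$.

By symmetry of the arms, $\mathbb E[\xi_c(p^j_c)\mid J]$ takes one value $x$ for $j=J$ and one value $y$ for $j\ne J$. The softmax normalizer cancels in the difference between the two expected losses. So the left side of (3) equals $\frac23|x-y|$, and $|x-y|>n^{-a}$ for all large arm lengths.

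Now take any three-armed star with a marked goal. Apply polynomially many independent random renamings, edge orders and candidate orders, and average the logit of the depth-$c$ vertex of each arm. The logits are polynomially bounded. By Hoeffding's inequality and a union bound over the $2^{O(n\log n)}$ inputs, one fixed choice of the randomness identifies the marked arm on every input. Hard-wiring this choice and the sign of $x-y$ gives a $\mathsf{TC}^0$ circuit for finding the marked arm.

It remains to reduce the ordering problem to this one. Append a new last vertex $t$ to the given path. Replace each edge $w\to w'$ by the three edges $(w,i)\to(w',\sigma_w(i))$, for $i\in\mathbb F_3$. Here $\sigma_u(i)=i+1$, $\sigma_v(i)=-i$, and all other $\sigma_w$ are the identity. Join a root to the three copies of the first vertex, and add an isolated vertex. The arm that starts at copy $0$ ends at $(t,-1)$ exactly when $u$ precedes $v$. Hence $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$.

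Conversely, suppose that $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$. One layer of polynomial width can collect the whole prompt at the last position, by giving each position its own coordinates. The position-wise map can then compute $p^J_1$ and give it logit $2\log n$, up to rounding, with all other logits zero. Then $\mathcal L_1\to0$ while $H(\rho_1)=\log3$, so (b) fails. ∎

## C Missing Proofs for Section 5

### C.1 Proof of Theorem 4

**Preliminaries.** The Gram matrix of at most $k$ embeddings is the identity plus a matrix whose absolute row sums are at most $1/4$. The Neumann series shows that $g(S)$ exists and that $|a_v-1|\le1/3$. Therefore
$$\|g(S)\|^2=\sum_{v\in S}a_v\le\tfrac{4k}3,\qquad\langle g(S),\mathsf E(u)\rangle\le\tfrac13\quad(u\notin S).\tag{11}$$
Queries thus have norm at most $\sqrt{2k}$, and keys have norm at most $\sqrt2$.

Let $W_t$ be the matrix used on instance $t$. Let $f_t$ be the loss on that instance, with the sets and backbone outputs frozen at the values that occurred. Each $f_t$ is convex, and its gradient has norm at most $\Gamma=4T\sqrt k$. The step size is $1/(\Gamma\sqrt M)$. Expanding $\|W_{t+1}-W^*\|^2$, summing over $t$ and using convexity gives, for every $W^*$,
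$$\frac1M\sum_{t=1}^M\big(f_t(W_t)-f_t(W^*)\big)\le\frac{\Gamma}{2\sqrt M}\Big(1+\|W^*\|^2-\|W_{M+1}-W^*\|^2\Big).\tag{12}$$
This holds on every run, however the backbone changes.

Let $O_c$ be the set of edges with source in $S_c$. Step $c$ *errs* if it keeps an edge outside $O_c$. It is *clean* if no earlier step errs. At a clean step, $S_c\subseteq F_c$ and $1\le|O_c|\le k$.

Let $I_0$ be the matrix that is the identity on the embedding coordinates and zero elsewhere. It has norm $\sqrt{d_0}$.

**Step 1: scored steps rarely err.** Take $W^*=0$ in (12). Since $f_t(W_t)\ge0$ and $f_t(0)\le T\log m$, we obtain $\|W_{M+1}\|^2\le\sqrt M\log m$. Hence
$$\Big\|\frac1M\sum_t\nabla f_t(W_t)\Big\|=\frac{\Gamma\|W_{M+1}\|}{\sqrt M}\le\Gamma\sqrt{\log m}\;M^{-1/4}.$$

At a scored step, the demonstrated edge lies in $O_c$. So (11) gives
$$-\langle\nabla f_t(W_t),I_0\rangle=\sum_{c\text{ scored}}\Big(1-\sum_eA_c(e)\big\langle g(S_c),\mathsf E(\mathrm{src}(e))\big\rangle\Big)\ge\frac23\sum_{c\text{ scored}}\big(1-A_c(O_c)\big).$$

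If a clean step errs, then $1-A_c(O_c)\ge1/(3k)$. Indeed, either $A_c(O_c)\le2/3$, or some edge has weight at least $2/(3k)$, in which case the wrongly kept edge has weight at least $1/(3k)$.

It follows that the fraction of training instances with a clean, scored step that errs is at most
$$\beta=\tfrac92\,k\,\Gamma\sqrt{d_0\log m}\;M^{-1/4}.\tag{13}$$
The scored steps form an initial segment. On all other instances, every scored step is therefore clean.

**Step 2: comparison with BFS.** Take $W^*=\Lambda I_0$ with $\Lambda=\frac32\log(mM)$. By (11), its loss at a scored step is at most
$$\log\big(|O_c|+me^{-2\Lambda/3}\big)\le\log|O_c|+1/M.$$

Let $\tilde A_c$ be $A_c$ conditioned on $O_c$. For instance $t$ and $j\in[k]$, define
$$Y_t(j)=-\sum_{\substack{c<T\text{ clean}\\ p^j_c\in S_c}}\log\Big(|O_c|\;\tilde A_c\big(p^j_c\to p^j_{c+1}\big)\Big).$$

Parents in a tree are unique, so a clean step is scored exactly when $p^J_c\in S_c$. At such a step, conditioning on $O_c$ can only lower the loss. At a scored step that is not clean, the loss minus $\log|O_c|$ is at least $-\log m$. Thus (12) and (13) give
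$$\frac1M\sum_tY_t(J_t)\ \le\ \beta':=\frac{\Gamma(1+\Lambda^2d_0)}{2\sqrt M}+\frac TM+\beta\,T\log m,\tag{14}$$
where $J_t$ is the correct arm of instance $t$.

**Step 3: replacing the correct path by a random one.** Condition on the past, which fixes $W_t$ and the backbone. We check that $Y_t(j)$ is the output of a reader covered by Theorem 1.

The backbone is simulated as in Lemma 1. Each cell then holds a record consisting of its position, its edge $e$ and $y_e$. At step $c$, the observer knows the score of every possible record. One query retrieves the $k$ highest-scoring records, which determine $S_{c+1}$ and whether the step errs. At a clean step, a second query retrieves the at most $k$ records of $O_c$, which determine $\tilde A_c$. Both queries use the monoid that merges two sets and keeps the first $k$ records in a fixed total order. They need $O(k(db+\log n))\le n^{4\delta}$ bits.

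We have $\|W_t\|\le\sqrt M$, so any two scores at one step differ by at most $4\sqrt{kM}$. Hence $|Y_t(j)|\le\Gamma\sqrt M$. By (2) and (14),
$$\frac1M\sum_t\mathbb E\,Y_t(J')\le\beta'+2\eta\,\Gamma\sqrt M.\tag{15}$$

Because $\mathcal G$ is balanced, the edge $p_c^{J'}\to p_{c+1}^{J'}$ is uniform among the edges that leave $F_c$. Therefore
$$\mathbb E_{J'}Y_t(J')=\sum_{c<T\text{ clean}}\frac{|O_c|}{|F_{c+1}|}\,\mathrm{KL}\big(\mathrm{Unif}(O_c)\,\|\,\tilde A_c\big),\tag{16}$$
and every term is nonnegative.

**Step 4: branches are rarely dropped.** Call an instance a *failure* if, at some step $c<T$, the kept edges are not exactly those that leave $F_c$. Consider the first such step. It is clean and scored, and $S_c=F_c$. If it errs, it is counted in (13).

Otherwise it keeps only edges of $O_c$, including the heaviest edge, and it drops some edge of $O_c$. The dropped edge has less than half the largest weight. If it did not, the $k$ heaviest edges would all be kept, and $O_c$ would have $k+1$ elements.

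So some value of $\tilde A_c$ differs from $1/|O_c|$ by at least $1/(3|O_c|)\ge1/(3k)$. By Pinsker's inequality, the corresponding term of (16) is at least $2/(9k^2)$.

Markov's inequality, together with (13) and (15), bounds the average failure probability by
$$\beta+\tfrac92k^2\big(\beta'+2\eta\,\Gamma\sqrt M\big)=O\big(k^4T^2d_0\log^2(nM)\,M^{-1/4}\big).$$
Here we used $\eta\sqrt M\le M^{-1/4}$. Instance $t$ is independent of the model used on it, so this also bounds the failure probability of a random iterate on a fresh instance. ∎

### C.2 Proof of Corollary 1

Fix $W$. Let $\mathcal B_c$ be the event that the layer, when given $g(F_c)$, does not keep exactly the edges that leave $F_c$. With a zero backbone, this event depends only on the list of source names and on the set of names of $F_c$.

For $T-1\le c<D$, the set $F_c$ consists of $k$ vertices of out-degree one. Names and edge order are uniform, so the joint law of the source list and $F_c$ is the same for all these $c$. Hence $\Pr[\mathcal B_c]=\Pr[\mathcal B_{T-1}]$.

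The event $\mathcal B_{T-1}$ implies a failure in the sense of Step 4. Averaged over the trained matrix, it therefore has probability at most $\Delta$. A union bound shows that $S_D=F_D$ except with probability $D\Delta$. In that case, by (11), the last thought has inner product $1$ with the correct candidate and at most $1/3$ with the other. ∎
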